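# Cell posets: from one-shot cohomology to exponentially long incidence numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ayzenberg, Gebhart, Magai and Solomadin showed that sheaf cohomology on a Morse cell poset is computed by a cochain complex which uses each stalk once. We show that this economy extends neither to the coefficients of the complex nor to its spectrum. We construct homotopy cell posets with $O(n)$ cells, of dimension linear in $n$, on which every complex of stalks computing rational sheaf cohomology needs more than $2^n$ bits to list its coefficients in binary. Over $\mathbb R$, every such complex gives the constant sheaf a higher Laplacian of condition number above $2^{2^n}$, for all stalkwise inner products and normalizations. Both rates are optimal up to a constant factor in front of $n$. The construction makes cell posets execute arithmetic programs. It also shows that recognizing Morse cell posets, which takes polynomial time over a fixed finite field, is equivalent to polynomial identity testing over $\mathbb Q$ and is coNP-hard over $\mathbb Z$.

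## 1. Introduction

Sheaf theory becomes a computational tool once cohomology is expressed through matrices. On a regular CW-complex these matrices are small, and their incidence numbers are $0$ and $\pm1$. Ayzenberg, Gebhart, Magai and Solomadin [AGMS] studied what remains of this picture on other finite posets. They measured a cochain complex by the number of stalks it uses, found the exact minimum, and gave an algorithm attaining it. Their one-shot theorem says that each stalk can be used exactly once if and only if the poset is a Morse cell poset. They also proposed treating the complex, the inner products and the normalization as adjustable parts of sheaf diffusion.

Since the number of stalks is already optimal, a further improvement must concern some other cost. We study three.

1. The number of bits in the incidence numbers.
2. The number of steps needed by heat diffusion.
3. The time needed to recognize a cell poset and compute cohomology on it.

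Section 2 explains the construction informally, Section 3 reviews earlier work, and Section 4 lists problems. Complete proofs are given in Appendices A–E.

### 1.1. Fundamental notions

All posets are finite. The homology and homotopy type of a poset $S$ are those of its order complex $|S|$. Let $\Lambda$ be $\mathbb Z$ or a field; by default $\Lambda=\mathbb Z$. Following [AGMS], we call $S$

- a **Morse cell poset** over $\Lambda$ if each $S_{<s}$ has the $\Lambda$-homology of a sphere, the empty set being the $(-1)$-sphere;
- a **homology cell poset** over $\Lambda$ if it is graded and each $S_{<s}$ has the $\Lambda$-homology of the $(\operatorname{rk}s-1)$-sphere;
- a **homotopy cell poset** if it is graded and each $S_{<s}$ is homotopy equivalent to that sphere.

The elements of these posets are called cells. The last class is contained in the other two for every $\Lambda$.

A **sheaf** $D$ on $S$ is a functor from $S$ to vector spaces. A **concrete functor** $\mathfrak F$ assigns to each $D$ a cochain complex
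$$C^j=\bigoplus_{\deg g=j}D(s_g),$$
where $g$ runs over a fixed finite set of generators with positions $s_g\in S$. The differential is natural in $D$. By the Yoneda lemma, its block from $h$ to $g$ is a scalar multiple of $D(s_h\le s_g)$, and is zero unless $s_h\le s_g$. These scalars are the **incidence numbers**. The functor is **honest** if it computes $H^*(S;D)$ for every $D$, and **one-shot** if each element is the position of exactly one generator. The Roos complex, whose generators are the chains of $S$, is always honest.

Over $\mathbb Q$, the **length** of $\mathfrak F$ is $\sum\log_2(|u|+w)$, summed over its nonzero incidence numbers $u/w$ in lowest terms, with $w>0$. This is at most the number of binary digits needed to list them.

Over $\mathbb R$, choose inner products on the spaces $C^j$ such that summands at different positions are orthogonal. Choose also an invertible operator $K$ on $C^k$ which preserves the sum of the summands at each position. We call
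$$L=K^*\bigl(d_k^*d_k+d_{k-1}d_{k-1}^*\bigr)K$$
a **stalkwise Laplacian** of degree $k$. This covers the euclidean structures and the weak and strong normalizations of [AGMS, Appendix D]. Its **condition number** is the ratio of its largest eigenvalue to its least positive eigenvalue.

A **program** is a sequence of integers starting with $1$, in which each later term is given as the sum, difference or product of two earlier terms. The problem **EquSLP** asks whether the last term of a given program is zero. It belongs to coRP [Sc], and it is polynomial-time equivalent to identity testing for arithmetic circuits over $\mathbb Z$ [ABKM].

### 1.2. Overall contribution of the paper

The main result applies to all honest functors, whatever their number of generators.

**Theorem 1.1.** *For every $n\ge1$ there is a homotopy cell poset $S_n$ with $O(n)$ cells, and a bounded number of cells in each rank, with the following properties.*

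1. *Every honest concrete functor on $S_n$ over $\mathbb Q$ has length greater than $2^n$.*
2. *For every honest concrete functor on $S_n$ over $\mathbb R$, every stalkwise Laplacian of degree $n+7$ of the constant sheaf $\overline{\mathbb R}$ is positive definite and has condition number greater than $2^{2^{n+1}}$.*

*Conversely, every Morse cell poset over $\mathbb Q$ with $n$ cells has an honest one-shot functor of length $2^{O(n)}$. On every poset with $n$ elements, the standard Roos Laplacians of $\overline{\mathbb R}$ have condition number at most $2^{2^{O(n)}}$.*

Thus Algorithm 1 of [AGMS], run over $\mathbb Q$ in binary arithmetic, takes exponential time on $S_n$, although it creates only $O(n)$ generators. No other choice of cycles or of the complex avoids this. Part 2 concerns a Laplacian of growing degree and says nothing about degree zero.

In fixed dimension we find the order of magnitude of the exponent.

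**Theorem 1.2.** *Fix $d$, and consider homology cell posets with at most $n$ cells, as $n\to\infty$.*

1. *For $d\ge3$, the largest cellular incidence number between a $d$-cell and a $(d-1)$-cell is $\exp\Theta(n^{d-2}\log n)$.*
2. *For $d\ge2$, the largest order of the torsion subgroup of $H_{d-1}$ is $\exp\Theta(n^{d-1}\log n)$. The lower bound holds with cyclic groups.*

Long numbers may have short programs, so Theorem 1.1 does not rule out fast algorithms. The next result describes what they can achieve. Posets are given by Hasse diagrams, and sheaves by their matrices.

**Theorem 1.3.** *Consider the problems of recognizing Morse cell posets, recognizing homology cell posets, and computing the Betti numbers of a sheaf on a Morse cell poset.*

1. *Over a fixed finite field, all three are solvable in polynomial time.*
2. *Over $\mathbb Q$, each is polynomial-time Turing equivalent to EquSLP, and hence solvable in randomized polynomial time. The third is EquSLP-hard already for the constant sheaf on homotopy cell posets.*
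3. *Over $\mathbb Z$, both recognition problems are coNP-hard. Deciding whether the integral homology of a homotopy cell poset has torsion is NP-hard.*

Part 1 follows directly from the algorithm of [AGMS] and is included for comparison.

For $N\ge2$, let $\tau^*(N)$ be the least length of a program computing a nonzero multiple of $N$. Let $c(N)$ be the least number of cells in a Morse cell poset over $\mathbb Q$ whose integral homology has an element of order $N$.

**Theorem 1.4.** *We have $c(N)=O(\tau^*(N)^2)$ and $\tau^*(N)=O(c(N)^4)$. The first bound is achieved by homotopy cell posets.*

## 2. An intuitive introduction to the construction

The boundary of a $(k+1)$-cell is a solution of a linear system whose coefficients are the boundaries of $k$-cells. Solutions found in one rank therefore become coefficients in the next.

**Example 2.1.** The integer kernel of
$$\begin{pmatrix}1&1&0&0&0\\0&a&1&0&0\\0&0&1&1&0\\0&0&0&a&1\end{pmatrix}$$
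is generated by $(1,-1,a,-a,a^2)$. If this matrix describes the cycles of a subposet, a cell attached over that subposet has an incidence number $a^2$.

To iterate the example, we must place a known number in several independent positions of the next matrix. We cannot copy the subposet which produced it, since that would double the number of cells at each step. Instead we duplicate only two top cells, which mark the input and output of the computation. Each squaring then costs a bounded number of cells.

**Remark 2.2.** A large entry in one complex says little about other complexes. To treat them all, we construct sheaves $D_t$ such that $D_1$ is constant and the cohomology jumps at $t=N/(N+1)$, with $N=2^{2^n}$. Every honest complex must detect the jump. Its minors then encode $N$, and its Laplacian at $t=1$ is almost singular.

## 3. Review of earlier work

**Complexes on posets.** Homology cell posets are the cellular posets of Minian [Mi]. He described their chain complex and observed that its incidence numbers are $\pm1$ under an additional admissibility condition. Everitt and Turner [ET] treated local coefficients. Brown and Draganov [BD] gave algorithms for minimal injective resolutions. The lower bound of [AGMS] counts stalks, and on $S_n$ it is only linear in $n$.

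**Torsion and spectra.** Newman [Ne] determined, up to a constant in each dimension, the number of vertices needed for a simplicial complex to have prescribed torsion. Jin, Xiao, Li and Lei [JXLL] studied torsion in $H_1$ of flag complexes. A regular CW-complex with $n$ cells has torsion of order at most $n^{n/2}$ in each degree, by Hadamard's inequality. Our examples reach order $2^{2^{\Omega(n)}}$ once cell boundaries need only be homotopy equivalent to spheres.

Black, Maxwell and Nayyeri [BMN] constructed simplicial complexes whose standard Laplacian has a spectral gap exponentially small in the number of simplices. Our bound is doubly exponential in the number of cells, and it holds simultaneously for all honest complexes and stalkwise weights.

**Complexity.** Rudolph [Ru] proved that clique homology is PSPACE-complete. Russold [Rs] proved that nonvanishing of homology is NP-hard for arbitrary posets. Theorem 1.3 concerns posets whose minimal complex has linear size. There the difficulty comes from arithmetic, and it depends on the coefficient ring.

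**Sources of the method.** Encoding arithmetic by linear dependences goes back to von Staudt. Passing repeatedly from a matrix to its minimal dependences is the derived matroid construction studied by Oxley and Wang [OW]. Lemma E.3 adapts Plaisted's encoding of truth assignments by roots of unity [Pl], and we do not claim it as new.

## 4. Proposals and problems

A deterministic polynomial algorithm for any of the rational problems in Theorem 1.3 would put identity testing in P. By [KI], either NEXP would not be contained in P/poly, or the permanent would have no arithmetic circuits of polynomial size. Over $\mathbb Z$ we have proved only hardness.

**Problem 1.** Is the recognition of integral homology cell posets in coNP?

Shub and Smale [SS] proved that if $\tau^*(j!)$ is not bounded by a polynomial in $\log j$, then $\mathrm P\ne\mathrm{NP}$ over $\mathbb C$. By Theorem 1.4, their hypothesis is equivalent to a negative answer to the following question.

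**Problem 2.** Is there, for each $j\ge2$, a homotopy cell poset with $(\log j)^{O(1)}$ cells whose homology has an element of order $j!$?

## Appendix A. Frames

Appendices A and B construct the posets. Appendix C proves the lower bounds of Theorem 1.1. Appendix D proves its upper bounds and Theorem 1.2. Appendix E proves Theorems 1.3 and 1.4.

### A.1. Recap on cellular chain complexes

We use two known facts.

**Fact A.1** ([Mi, Theorem 3.7], [AGMS, §§C.5–C.7]). A homology cell poset $X$ has an augmented cellular chain complex with the cells as a basis. Each vertex has boundary $1$. For any other cell $\sigma$, the chain $\partial\sigma$ is a chosen generator of the infinite cyclic group of $(\operatorname{rk}\sigma-1)$-cycles of $X_{<\sigma}$. The restriction of this complex to any lower order ideal computes the reduced homology of that ideal. Its coefficients define an honest one-shot functor.

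**Fact A.2** ([AGMS, §C.8]). Over a field, the following procedure gives an honest functor on any poset $S$. Start with one augmentation generator, and process the elements along a linear extension. At an element $s$, restrict the current chain complex to the augmentation and the generators positioned in $S_{<s}$. The restricted complex computes $\tilde H_*(S_{<s})$. Choose cycles representing a basis of this homology, and for each add a generator at $s$ with that cycle as its boundary.

Cycles and acyclicity always refer to augmented complexes.

### A.2. Regular pairs

**Definition A.3.** A *frame* of dimension $k\ge1$ is a homology cell poset $X$ of maximal rank $k$, with chosen boundaries and two disjoint sets $R,B$ of $k$-cells, such that:

- (F1) $X\setminus B$ is acyclic.
- (F2) Each cell of rank less than $k$ lies below a $k$-cell outside $R\cup B$, or has a nonzero coefficient in some cycle.

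By (F1), each $x\in\mathbb Z^B$ extends to a unique $k$-cycle $z(x)$. Hence the reduced homology of $X$ is $\mathbb Z^B$, concentrated in degree $k$. The coefficients of $z(x)$ on $R$ are $Ax$ for an integer $R\times B$ matrix $A$, which we call the *matrix of the frame*.

**Definition A.4.** A pair $R'\subseteq R$, $B'\subseteq B$ is *regular* if the corresponding submatrix of $A$ is a surjection $\mathbb Z^{B'}\to\mathbb Z^{R'}$ with kernel of rank one. A generator of this kernel, extended by zeros, is a *regular vector*.

For example, the unit vector $e_b$ is regular, with pair $(\varnothing,\{b\})$.

**Lemma A.5.** *Let $(R',B')$ be a regular pair with vector $x$, and put*
$$\Sigma=X\setminus\bigl(R'\cup(B\setminus B')\bigr).$$
*Then $\Sigma$ has the homology of a $k$-sphere, with fundamental cycle $z(x)$. All its maximal elements have rank $k$.*

*Proof.* The $k$-cycles of $\Sigma$ are the $z(y)$ with $y$ supported on $B'$ and $(Ay)|_{R'}=0$. These are the multiples of $z(x)$.

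Only $k$-cells were removed, so reduced homology vanishes below degree $k-1$. Let $c$ be a $(k-1)$-cycle. By (F1), $c=\partial w$ for a chain $w$ in $X\setminus B$. Choose $y\in\mathbb Z^{B'}$ with $(Ay)|_{R'}=w|_{R'}$. Then $w-z(y)$ lies in $\Sigma$ and has boundary $c$.

Finally, let $\sigma$ be a cell of rank less than $k$. If it lies below a $k$-cell outside $R\cup B$, it is not maximal in $\Sigma$. Otherwise it occurs in a cycle. That cycle bounds in $\Sigma$, so some cell of $\Sigma$ lies above $\sigma$. ∎

**Construction A.6.** To *attach a cell along* a regular vector $x$, add an element lying above exactly the ideal $\Sigma$. By Lemma A.5, the result is a homology cell poset. The new cell has rank $k+1$, and we may take its boundary to be either of $\pm z(x)$.

**Lemma A.7.** *Let $X$ be a frame of dimension $k$, let $x^1,\dots,x^\gamma$ be regular vectors, and let $U$ be a proper subset of $B$. Attaching $|B|+\gamma$ cells gives a frame of dimension $k+1$ whose matrix has columns $x^1|_U,\dots,x^\gamma|_U$.*

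*Proof.* Attach cells $r_b$, for $b\in B$, with $\partial r_b=-z(e_b)$. Attach cells $c_i$ with $\partial c_i=z(x^i)$. Take the new rows to be $\{r_b:b\in U\}$, and the new columns to be $\{c_1,\dots,c_\gamma\}$.

The boundaries of all the $r_b$ form a basis of $H_k(X)$, which proves (F1). For (F2), choose $b_0\in B\setminus U$. The cell $r_{b_0}$ lies above all of $X\setminus B$, and each $b\in B$ occurs in the cycle $z(e_b)$. The cycles $c_i+\sum_b x^i_b r_b$ give the stated matrix. ∎

## Appendix B. Arithmetic on frames

### B.1. Turning solutions into coefficients

**Definition B.1.** Let $V$ be a finite list of integers. A matrix, or a frame with that matrix, *stores* $V$ if it has two distinguished columns $\iota\ne\omega$ with the following data. For each entry $v$ of $V$, a regular pair is given which contains both columns and has a vector $x$ with $x_\iota=1$ and $x_\omega=v$.

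**Definition B.2.** A *gain matrix* over $V$ has its rows divided into two sets $P,Q$. Each column is either a unit vector or has the form $e_p+ve_q$, with $p\in P$, $q\in Q$ and $v$ a specified entry of $V$.

**Lemma B.3.** *Let a frame of dimension $k$, with column set $B$, store $V$. Let $M$ be a gain matrix over $V$ with $\rho$ rows and $\gamma$ columns. Adding $\rho$ cells of rank $k$ and $|B|+\rho+\gamma$ cells of rank $k+1$ gives a frame with matrix $M$.*

*Proof.* For each $p\in P$, add a twin of $\iota$, that is, a new cell with the same strict down-set and the same boundary. For each $q\in Q$, add a twin of $\omega$. Denote the twins by $p$ and $q$, and include them in $B$. Conditions (F1) and (F2) persist, and the matrix acquires copies of its columns $\iota$ and $\omega$.

Consider a column $e_p+ve_q$ of $M$. In the regular pair for $v$, replace $\iota$ by $p$ and $\omega$ by $q$. The new pair is regular, and its vector restricts to $e_p+ve_q$ on $P\cup Q$. Unit columns are restrictions of regular unit vectors. Apply Lemma A.7 with $U=P\cup Q$, which is a proper subset because it omits $\iota$. ∎

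### B.2. Products and differences

**Lemma B.4.** *Suppose that $V$ contains $1$, and let $V'$ be a sublist. For $m\ge2$ and entries $a_1,\dots,a_m$ of $V$, there is a gain matrix over $V$, with $2m$ rows and $2m+1+|V'|$ columns, which stores $V'$ and $a_1\cdots a_m$. With $m=2$, the same holds for $a_1-a_2$ in place of the product.*

*Proof.* The rows are $p_1,\dots,p_m$ and $q_1,\dots,q_m$. Put $\omega=e_{q_m}$.

For the product, take the further columns
$$\iota=e_{p_1},\qquad \alpha_i=e_{p_i}+a_ie_{q_i}\quad(i\le m),\qquad \varepsilon_i=e_{p_{i+1}}+e_{q_i}\quad(i<m).$$
Set $x_\iota=1$, and read the equations in the order $p_1,q_1,p_2,\dots,q_m$. They give
$$x_{\alpha_i}=-a_1\cdots a_{i-1},\qquad x_{\varepsilon_i}=a_1\cdots a_i,\qquad x_\omega=a_1\cdots a_m.$$

For the difference, take instead
$$\iota=e_{p_1}+e_{q_1},\quad \alpha=e_{p_1}+a_1e_{q_2},\quad \varepsilon=e_{p_2}+e_{q_1},\quad \beta=e_{p_2}+a_2e_{q_2}.$$
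With $x_\iota=1$, the equations $p_1,q_1,p_2,q_2$ give $x_\alpha=-1$, $x_\varepsilon=-1$, $x_\beta=1$ and $x_\omega=a_1-a_2$.

In both cases, add a column $\kappa_v=e_{p_1}+ve_{q_m}$ for each entry $v$ of $V'$. On the rows $p_1,q_m$ and the columns $\iota,\kappa_v,\omega$, the kernel contains $(1,-1,v)$.

In each of these subsystems, every successive equation introduces one new unknown with coefficient $1$. The subsystem is therefore surjective over $\mathbb Z$, and its kernel is generated by the solution with $x_\iota=1$. ∎

### B.3. Executing a program

**Construction B.5.** Let $X_\circ$ have two cells in each of the ranks $0,1,2$ and three cells $r,\iota,\omega$ of rank $3$. Any two cells of different ranks are comparable. Each strict down-set is a sphere.

Put $R=\{r\}$ and $B=\{\iota,\omega\}$, and choose $\partial\omega=\partial r=-\partial\iota$. The poset $X_\circ\setminus B$ is a cone, and each cell of rank at most $2$ occurs in a cycle. So $X_\circ$ is a frame. Its matrix is $(1,-1)$, and it stores $1$.

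**Lemma B.6.** *Every poset obtained from $X_\circ$ by adding twins of top cells and applying Construction A.6 is a homotopy cell poset.*

*Proof.* Every added cell lies above the $2$-skeleton of $X_\circ$, which is a $2$-sphere. For a cell of rank $3$, this is the whole strict down-set. For a cell of higher rank, the strict down-set is obtained from that sphere by attaching cones over connected subspaces. It is simply connected by van Kampen's theorem. A simply connected complex with the homology of a sphere is homotopy equivalent to that sphere. ∎

**Proposition B.7.** *Consider a program with $\ell$ subtractions and multiplications which retains at most $w$ values at a time, always including $1$. There is a frame of dimension $\ell+3$ which is a homotopy cell poset, has $O(w)$ cells in each rank, and stores the values retained at the end. Its order relation and its regular pairs can be computed from the text of the program in polynomial time.*

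*Proof.* Start from $X_\circ$. For each operation, realize the matrix of Lemma B.4, with $m=2$, by Lemma B.3. Lemma B.6 applies to the result.

The order relation depends only on the regular pairs used. Those pairs depend only on which entries of the list are used by each operation. The values of the entries are never needed. ∎

An addition can be replaced by three subtractions. Thus any program of length $\ell$ gives a frame with $O(\ell^2)$ cells.

**Lemma B.8.** *If a frame of dimension $k\ge2$ stores $v$, it has a lower order ideal with $H_{k-1}\cong\mathbb Z/v\mathbb Z$.*

*Proof.* Let $\Sigma$ be the ideal of Lemma A.5 for the pair storing $v$. The cell $\omega$ has coefficient $v$ in its fundamental cycle. The exact sequence of the pair $(\Sigma,\Sigma\setminus\{\omega\})$ contains
$$\mathbb Z\xrightarrow{\ v\ }\mathbb Z\longrightarrow H_{k-1}(\Sigma\setminus\{\omega\})\longrightarrow0.\qquad∎$$

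## Appendix C. Lower bounds for honest computations

### C.1. A jump near the constant sheaf

**Construction C.1.** Put $N=2^{2^n}$. Starting from $1$, compute $0,-1,2$ by three subtractions. Square $n$ times, and then compute $N+1=N-(-1)$. Proposition B.7 gives a frame $Y$ of dimension $k=n+7$ which stores $N$ and $N+1$ and has a bounded number of cells in each rank.

Attach cells along $e_b$ for all $b\in B\setminus\{\iota,\omega\}$. For $i=0,1$, attach a cell $u_i$ along the vector storing $N+i$. Call the result $Y^+$, and put $Y_i=Y^+\setminus\{u_{1-i}\}$. Then
$$H_k(Y_i)=\langle e_\iota,e_\omega\mid e_\iota+(N+i)e_\omega=0\rangle\cong\mathbb Z.\tag{C.1}$$
Let $\Sigma_\iota,\Sigma_\omega\subseteq Y$ be the ideals of Lemma A.5 for $e_\iota,e_\omega$.

Let $W=\{0,1,\mathsf e,\mathsf f\}$ be the circle poset, in which $0$ and $1$ both lie below $\mathsf e$ and $\mathsf f$. Define a lower order ideal of $Y^+\times W$ by
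$$S_n=(Y_0\times\{0\})\cup(Y_1\times\{1\})\cup(\Sigma_\iota\times\{\mathsf e\})\cup(\Sigma_\omega\times\{\mathsf f\}).$$

This poset is graded by the sum of the ranks. The strict down-set of $(y,0)$ or $(y,1)$ is isomorphic to $Y^+_{<y}$. That of $(y,\mathsf e)$ or $(y,\mathsf f)$ is a cylinder over $|Y^+_{<y}|$ with both ends coned off, hence a suspension. Therefore $S_n$ is a homotopy cell poset. It has $O(n)$ cells and a bounded number in each rank.

**Construction C.2.** Work over $\mathbb Q$ or $\mathbb R$. For a scalar $t$, let $D_t$ be the sheaf on $S_n$ with one-dimensional stalks and the following structure maps. For $(y,0)<(y',\mathsf f)$ the map is multiplication by $t$, and all other maps are identities. This is the inverse image of a diagram on $W$, so compositionality holds. The sheaf $D_1$ is constant.

**Proposition C.3.** *The group $H^k(S_n;D_t)$ is nonzero if and only if $t=t_0:=N/(N+1)$.*

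*Proof.* Restrict the tensor product of the unaugmented cellular complexes of $Y^+$ and $W$ to $S_n$. After augmentation, it is acyclic on every principal ideal by the Künneth formula. It is therefore the cellular complex of Fact A.1.

The resulting cochain complex of $D_t$ is, up to signs and a shift, the mapping cone of
$$C^*(Y_0)\oplus C^*(Y_1)\longrightarrow C^*(\Sigma_\iota)\oplus C^*(\Sigma_\omega),$$
$$(\alpha,\beta)\longmapsto\bigl((\beta-\alpha)|_{\Sigma_\iota},\ (\beta-t\alpha)|_{\Sigma_\omega}\bigr).$$
Both spheres have zero cohomology in degree $k-1$. Hence $H^k(S_n;D_t)$ is the kernel of the induced map in degree $k$.

By (C.1), the classes of $\alpha$ and $\beta$ are determined by their values $\alpha_0,\beta_0$ on $z(e_\omega)$. Their values on $z(e_\iota)$ are $-N\alpha_0$ and $-(N+1)\beta_0$. The kernel is given by
$$N\alpha_0=(N+1)\beta_0,\qquad \beta_0=t\alpha_0.$$
This system has a nonzero solution exactly when $t=t_0$. ∎

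Now let $\mathfrak F$ be any honest concrete functor. The spaces $C^j$ of $\mathfrak F(D_t)$ do not depend on $t$. Write $d_j(t)$ for the differentials and $d_j=d_j(1)$. Let $\pi$ and $\pi'$ be the projections onto the summands positioned in $Y_0\times\{0\}$ and in $\Sigma_\omega\times\{\mathsf f\}$, respectively. The description of the blocks in Section 1.1 gives
$$d_j(t)=d_j+(t-1)\,\pi'd_j\pi.\tag{C.2}$$

### C.2. Length

*Proof of Theorem 1.1(1).* The cohomology in degree $k$ is larger at $t_0$ than at $1$. So for $j=k$ or $j=k-1$, the matrix $d_j(t)$ has smaller rank at $t_0$ than at $1$. Choose a minor $f(t)$ with $f(1)\ne0$ and $f(t_0)=0$.

Each entry $e$ of the corresponding submatrix is $u_e/w_e$ or $tu_e/w_e$, where $u_e/w_e$ is an incidence number in lowest terms. We write zero as $0/1$. Expand $f(t)\prod_e w_e$ by the Leibniz formula. Each term is a power of $t$ times
$$\pm\prod_{e\in E}u_e\prod_{e\notin E}w_e,$$
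with a different set $E$ for each permutation. Thus we obtain a nonzero integer polynomial whose coefficients have absolute value at most
$$\prod_e(|u_e|+w_e)\le2^{\operatorname{length}(\mathfrak F)}.$$
It has the root $N/(N+1)$, so its leading coefficient is divisible by $N+1$. Therefore $\operatorname{length}(\mathfrak F)\ge\log_2(N+1)>2^n$. ∎

The bound also applies to honest functors for sheaves of abelian groups, since these are honest on sheaves of rational vector spaces.

### C.3. Laplacians and diffusion

*Proof of Theorem 1.1(2).* Fix the inner products and $K$, and define
$$\Phi(t)x=\bigl(d_k(t)Kx,\ d_{k-1}(t)^*Kx\bigr)\in C^{k+1}\oplus C^{k-1}.$$
Then $L=\Phi(1)^*\Phi(1)$. By finite-dimensional Hodge theory, $\ker\Phi(t)\cong H^k(S_n;D_t)$. Hence $L$ is positive definite, and there is a unit vector $x$ with $\Phi(t_0)x=0$.

The projections $\pi,\pi'$ are orthogonal, have orthogonal images, and commute with $K$. Both $d_kK$ and $d_{k-1}^*K$ have squared norm at most $\lambda_{\max}(L)$. By (C.2),
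$$\begin{aligned}
\lambda_{\min}(L)&\le\|\Phi(1)x-\Phi(t_0)x\|^2\\
&=(1-t_0)^2\bigl(\|\pi'd_kK\pi x\|^2+\|\pi d_{k-1}^*K\pi'x\|^2\bigr)\\
&\le(1-t_0)^2\lambda_{\max}(L)\bigl(\|\pi x\|^2+\|\pi'x\|^2\bigr)\\
&\le\frac{\lambda_{\max}(L)}{(N+1)^2}.
\end{aligned}$$
Finally, $(N+1)^2>2^{2^{n+1}}$. ∎

**Corollary C.4.** *For any such $L$, suppose that the discrete diffusion $x\mapsto(1-2\eta L)x$ converges from every initial state. Then from some nonzero state it needs at least $2^{2^{n+1}}/4$ steps to halve the distance to its limit.*

*Proof.* Convergence forces $\eta<1/\lambda_{\max}$, and the limit is zero. Let $\kappa$ be the condition number. After $j$ steps, an eigenvector for $\lambda_{\min}$ is multiplied by at least $(1-2/\kappa)^j\ge1-2j/\kappa$. ∎

## Appendix D. Extremal sizes

### D.1. Upper bounds

Let $X$ have $n$ cells. We treat two cases together.

- If $X$ is a homology cell poset, use its cellular complex.
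- If $X$ is a Morse cell poset over $\mathbb Q$, use Fact A.2, choosing each boundary to be a primitive integer cycle of inclusion-minimal support. Such cycles span the cycle space, so one of them does not bound.

In both cases, each column of $\partial_{j+1}$ is a primitive vector spanning the kernel of some set of columns of $\partial_j$. Let $n_j$ be the number of generators of degree $j$. Let $\mu_j\ge1$ be the largest absolute value of a minor of $\partial_j$, including the empty minor.

**Lemma D.1.** *For $j\ge1$, the entries of $\partial_{j+1}$ have absolute value at most $\mu_j$, and*
$$\log_2\mu_j\le\log_2n\cdot\sum_{i=2}^j n_in_{i+1}\cdots n_j.$$

*Proof.* The first claim is Cramer's rule. Each column of $\partial_1$ is a difference of two vertices, so $\partial_1$ is totally unimodular and $\mu_1=1$. For $j\ge2$, the Leibniz formula gives $\mu_j\le(n\mu_{j-1})^{n_j}$. The bound follows by induction. ∎

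*Proof of the upper bounds in Theorem 1.1.* Each product in Lemma D.1 is at most $2^n$, because $\sum n_i=n$. So each of the at most $n^2$ incidence numbers has $2^{O(n)}$ bits.

For the constant sheaf, each row and column of a Roos differential has at most $n$ nonzero entries, all equal to $\pm1$. The Laplacian is thus an integer matrix of order less than $2^n$, with eigenvalues at most $2n^2$. The product of its positive eigenvalues is a positive integer. Its condition number is therefore at most $(2n^2)^{2^n}$. ∎

### D.2. Fixed dimension

**Lemma D.2.** *For each power of two $m\ge2$, there is a frame of dimension $2$, with $O(m)$ cells, which stores $1$ and $m^m$.*

*Proof.* We first realize an arbitrary $0/1$ matrix with $h\ge1$ rows and $\gamma$ columns. Take vertices $v_0,\dots,v_h$, two edges $a_i,b_i$ from $v_{i-1}$ to $v_i$ for each $i$, and an edge $b_0$ from $v_h$ to $v_0$. This graph is a frame with $R=\{a_1,\dots,a_h\}$ and $B=\{b_0,\dots,b_h\}$. The row $a_i$ of its matrix is $x_{b_0}-x_{b_i}$.

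For each $J\subseteq\{1,\dots,h\}$, the indicator vector of $\{b_0\}\cup\{b_i:i\in J\}$ is regular, using the rows $a_i$ with $i\in J$. Apply Lemma A.7 with $U=\{b_1,\dots,b_h\}$. This realizes the given matrix by a frame of dimension $2$ with $O(h+\gamma)$ cells.

It remains to choose the matrix. Let $H$ be the symmetric Sylvester–Hadamard matrix of order $m$, so that $H^2=mI$. For unknowns $x_0,\dots,x_m$ and $y\in\mathbb Z^m$, consider
$$y-H(x_0,\dots,x_{m-1})^{\top}=0,\qquad (x_1,\dots,x_m)^{\top}-Hy=0.$$
For every unknown $u$, introduce an unknown $\bar u$ and the equation $u+\bar u=0$. Replace each term $-u$ by $\bar u$. All coefficients are now $0$ or $1$.

With arbitrary integer right-hand sides, eliminating the barred unknowns and $y$ leaves equations $x_i-mx_{i-1}=c_i$ with $c_i\in\mathbb Z$. So the system is surjective over $\mathbb Z$. Its kernel is generated by a vector with $x_0=1$ and $x_m=m^m$.

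Take $\iota=x_0$ and $\omega=x_m$, and append the row $x_0+\bar x_m$. Together with the row $x_m+\bar x_m$, it forms a regular pair on the columns $x_0,\bar x_m,x_m$ which stores $1$. ∎

*Proof of Theorem 1.2.* Lemma D.1 gives the upper bound for incidence numbers. The torsion subgroup of $H_{d-1}$ is that of the cokernel of $\partial_d$. Its order divides a nonzero minor of $\partial_d$, so it is at most $\mu_d$.

For the lower bounds, start with Lemma D.2. Apply Lemmas B.4 and B.3 repeatedly with $m$ equal factors, retaining $1$. For each fixed $k\ge2$, this gives a frame of dimension $k$, with $O(m)$ cells, which stores
$$v=m^{m^{k-1}}.$$
Choose a power of two $m=\Theta(n)$ so that the frame has fewer than $n$ cells. For $k=d-1$, a cell attached along the vector storing $v$ has incidence number $v$ with $\omega$. For $k=d$, Lemma B.8 gives $H_{d-1}\cong\mathbb Z/v\mathbb Z$. ∎

## Appendix E. Algorithmic issues

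### E.1. Algorithms over a field

**Lemma E.1.** *There is a deterministic procedure, the same over all fields, which decides whether a poset with $n$ elements is a Morse cell poset and, if so, outputs an honest one-shot functor. It uses $O(n^4)$ field operations and zero tests.*

*Proof.* Run the procedure of Fact A.2 using Gaussian elimination. Stop at the first element whose strict down-set has total reduced Betti number different from one. Until then there are at most $n+1$ generators, so each step costs $O(n^3)$ operations. ∎

To recognize a homology cell poset, check in addition that the poset is graded and that the degree of each generator equals its rank. The Betti numbers of a sheaf require further Gaussian elimination on matrices of polynomial size. This proves Theorem 1.3(1).

Over $\mathbb Q$, represent each number by an unreduced numerator and denominator, both terms of one growing integer program. Each field operation adds a bounded number of terms, and each zero test is one call to EquSLP. This proves the upper bounds in Theorem 1.3(2).

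### E.2. Hardness

**Construction E.2.** Given programs for integers $a,b$, Proposition B.7 gives a frame $X$, of some dimension $k$, which stores both. Attach a cell along $e_c$ for each $c\in B\setminus\{\omega\}$. Attach one cell along each of the two stored vectors. Call the resulting homotopy cell poset $T$. It is constructed in polynomial time.

The first family of cells cancels all generators of $H_k(X)$ except $e_\omega$. So the reduced homology of $T$ over $\Lambda$ is that of
$$\Lambda^2\xrightarrow{\ (a,b)\ }\Lambda,$$
placed in degrees $k+1$ and $k$. This map always has a nonzero kernel. Hence $T$ has the homology of a sphere exactly when $a,b$ generate the unit ideal of $\Lambda$, and the sphere then has dimension $k+1$.

Every cell of $X$ lies below an attached cell. Indeed, the unit vectors account for all cells except $\omega$, and both stored pairs contain $\omega$. Adding a greatest element therefore gives a graded poset $\widehat T$. It is a Morse cell poset over $\Lambda$, or equivalently a homology cell poset over $\Lambda$, exactly when $a,b$ generate the unit ideal.

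*Proof of the lower bounds in Theorem 1.3(2).* Take $a=b$ to be the output of the given program. Then $\widehat T$ belongs to either class over $\mathbb Q$ if and only if $a\ne0$. Also, $H^k(T;\mathbb Q)\ne0$ if and only if $a=0$. ∎

We use the following case of Zsigmondy's theorem [Zs]: for every integer $m\ge3$ and every odd $\delta\ge1$, there is a prime modulo which $m$ has multiplicative order $\delta$.

**Lemma E.3** (after [Pl]). *Given programs for integers $a>0$ and $b$, deciding whether $\gcd(a,b)>1$ is NP-hard.*

*Proof.* Let $\varphi$ be a Boolean formula in $\nu\ge1$ variables. Let $p_1,\dots,p_\nu$ be the first $\nu$ odd primes, and let $m$ be their product. Put
$$a=m^m-1,\qquad y_i=\frac m{p_i}\,m^{m-1}\sum_{j=0}^{p_i-1}m^{jm/p_i}.$$
Repeated squaring gives programs of polynomial length for these numbers.

Let $q$ be a prime dividing $a$, and let $\delta$ be the order of $m$ modulo $q$. Then $\delta\mid m$, and $m^{m/p_i}$ is a $p_i$-th root of unity modulo $q$. It equals $1$ exactly when $p_i\nmid\delta$. Summing the geometric series gives
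$$y_i\equiv\begin{cases}1\pmod q,&p_i\nmid\delta,\\0\pmod q,&p_i\mid\delta.\end{cases}$$
Thus $q$ determines a truth assignment. By Zsigmondy's theorem, every divisor $\delta$ of $m$ occurs, and hence so does every assignment.

Translate $\varphi$ into an arithmetic formula $F$, using multiplication for conjunction and $1-y$ for negation. Put $b=1-F(y_1,\dots,y_\nu)$. A prime divisor of $a$ divides $b$ exactly when its assignment satisfies $\varphi$. ∎

*Proof of Theorem 1.3(3).* Apply Construction E.2 to these integers. The poset $\widehat T$ belongs to either integral class exactly when $\varphi$ is unsatisfiable. The torsion in the homology of $T$ is $\mathbb Z/\gcd(a,b)\mathbb Z$, which is nonzero exactly when $\varphi$ is satisfiable. ∎

### E.3. Recovering a program from a poset

*Proof of Theorem 1.4.* Take a shortest program for a nonzero multiple $v$ of $N$. Proposition B.7 and Lemma B.8 give a homotopy cell poset with $O(\tau^*(N)^2)$ cells and a homology group $\mathbb Z/v\mathbb Z$. This group has an element of order $N$.

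Conversely, let $S$ be a Morse cell poset over $\mathbb Q$ with $n$ cells and an integral homology class of order $N$. Run Lemma E.1 over $\mathbb Q$, and then compute the Betti numbers of the constant sheaf. Recording unreduced numerators and denominators along this run gives an integer program of length $O(n^4)$. Let $\Pi$ be the product of its nonzero terms. Then $\Pi$ also has a program of length $O(n^4)$.

Suppose that a prime $p$ does not divide $\Pi$. Every rational number in the run can be reduced modulo $p$, and every zero test keeps its answer. So the run over $\mathbb F_p$ takes the same branches and returns the same Betti numbers. By the universal coefficient theorem, $H_*(S;\mathbb Z)$ has no $p$-torsion. Hence every prime divisor of $N$ divides $\Pi$.

A boundary matrix of the order complex has fewer than $2^n$ columns, each of $\ell^1$-norm at most $n$. Its minors, and therefore $N$, are at most $n^{2^n}\le2^{4^n}$. It follows that $N$ divides $\Pi^{4^n}$. This power is obtained by $2n$ further squarings, so $\tau^*(N)=O(n^4)$. ∎
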